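\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eg}{\eps_{\mathrm{glob}}}
\newcommand{\el}{\eps_{\mathrm{loc}}}
\newcommand{\ec}{\eps_{\mathrm{conf}}}
\newcommand{\ed}{\eps_{\mathrm{det}}}
\newcommand{\rd}{\rho_{\mathrm{det}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
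\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Minimax Optimality of a Single Test Location for\\ Distributional Treatment Effects under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-location kernel tests aim to say where a treatment changes an outcome distribution. We determine the statistical price of saying so, and show that allowing for hidden confounding removes it. In the marginal sensitivity model with parameter $\Lambda$, call a function of the outcome a \emph{witness} if treatment raises its mean under every admissible confounder. Consider $s$-smooth alternatives on $\R^d$, $s\le2$, measured by the $L_2$ norm of the density difference in excess of the confounding bounds. For any fixed $\Lambda>1$, one learned Gaussian location yields a witness at separation $(n\log n)^{-s/(2s+d)}$. No procedure finds a witness of any form at a separation of smaller order, and tests that return no witness gain only a logarithmic factor. At $\Lambda=1$, in contrast, one location loses a polynomial factor. For $s>d/4$ we find the whole transition: the minimax rate, logarithms included, for every number of locations and every bounded sequence $\Lambda_n$. It contains a regime in which detecting an effect is polynomially easier than exhibiting one. The optimal procedures bet on doubly robust scores and draw locations in proportion to the resulting wealth.
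\end{abstract}

\section{Introduction}

The finding that a treatment changes an outcome distribution is more useful when it comes with a description of the change. Kernel tests \citep{gretton2012} and their doubly robust versions \citep{martinez2023,leman2026} provide the finding. Finite-location tests \citep{chwialkowski2015,jitkrittum2016} aim at the description, by comparing two laws near a few learned points. Zenati and Gretton \citep{zenati2026} brought this idea to observational data with the DR-ME test. They prove its efficiency at fixed locations when there is no unmeasured confounding, and they point out that this is not optimality over distributional alternatives. How much power is given up by looking at only a few locations?

Standard theory suggests that a great deal is. Global tests detect an $s$-smooth density difference at $L_2$ separation $n^{-2s/(4s+d)}$ \citep{ingster1993,schrab2023}, well below the estimation rate. They do so by pooling many coordinates, each far smaller than its standard error, and one location cannot pool. In an observational study, however, such small deviations are also what a weak hidden confounder produces. Findings from these studies are therefore expected to survive a sensitivity analysis, for example in the marginal sensitivity model \citep{tan2006,dorn2023}.

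We show that this requirement reverses the answer. At any fixed level of hidden confounding, a single Gaussian location is minimax rate-optimal among \emph{all} procedures that exhibit a function of the outcome on which treatment has an effect. The competitors may use any kernel, classifier or learned representation. The same is already true when $\Lambda-1$ vanishes at the rate $(n\log n)^{-s/(2s+d)}$.

Several lines of work are related. In matched studies with finitely many outcomes, one can select or combine outcomes to reduce sensitivity to bias \citep{heller2009,fogarty2016,rosenbaum2016,bekerman2026}. For computational reasons, the number of random features that a kernel test needs has been studied in \citep{choi2024}. The closest mathematical results concern testing large convex nulls. Testing positivity of a signal in white noise is as hard as estimating it, up to logarithms \citep{juditsky2002,blanchard2018}, which anticipates the exponent of our detection rate at fixed $\Lambda$. Tolerant testing describes the passage from testing rates to estimation rates as a null grows \citep{canonne2022,kania2025}. Those results concern the decision to reject. Our main results concern the harder task of producing a true directional statement, which has different rates.

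Our contributions are threefold. First, we prove that one location is optimal under hidden confounding, and we give the minimax rate for every number of locations and every level of confounding. Second, we construct procedures that attain these rates. They use the same observations for learning and testing, and their error control needs no smoothness. Third, as a benchmark, we determine the rate of pure detection in the same model. The comparison shows that some effects can be detected although no affected function of the outcome can be named.

Section~\ref{sec:scores} sets up witnesses and their scores. Section~\ref{sec:rates} states the minimax theorems, and Section~\ref{sec:learning} gives the procedures. All proofs are in the appendix.

\section{Robust causal witnesses and observed-data scores}
\label{sec:scores}

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$, with $A\in\{0,1\}$ and $Y\in\R^d$. Write $\pi(a\mid x)$ for the propensity and $p_a(y\mid x)$ for the density of $Y$ given $A=a$ and $X=x$.

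\paragraph{Sensitivity model.}
Let $1\le\Lambda\le\bar\Lambda$, where $\bar\Lambda$ is fixed and $\Lambda$ may depend on $n$, and put $\gamma:=\Lambda-1$. A \emph{completion} of $P$ is a law $Q$ of $(X,A,Y(0),Y(1))$ under which $(X,A,Y(A))\sim P$ and, for $a\in\{0,1\}$,
\begin{equation}\label{eq:msm}
\Lambda^{-1}Q\{Y(a)\in\cdot\mid X,A=a\}\le Q\{Y(a)\in\cdot\mid X,A=1-a\}\le\Lambda\,Q\{Y(a)\in\cdot\mid X,A=a\}.
\end{equation}
This is the model of \citep{tan2006}, and $\Lambda=1$ is the setting of \citep{zenati2026}. The null $H_0$ states that $Y(0)$ and $Y(1)$ have the same law under some completion. A bounded measurable $f$ is a \emph{witness} if
\[
\E_Qf(Y(1))>\E_Qf(Y(0))\qquad\text{for every completion }Q .
\]
There is no witness under $H_0$. The direction is part of the claim. For a Gaussian kernel, two distinct laws have different embeddings at almost every location \citep{chwialkowski2015}, so an unsigned claim would not locate anything.

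\paragraph{Pointwise bounds.}
Define
\[
q_a^t(y):=\E\bigl[\{\pi(a\mid X)+t\,\pi(1-a\mid X)\}\,p_a(y\mid X)\bigr],\qquad
G_1:=q_1^{1/\Lambda}-q_0^{\Lambda},\qquad G_{-1}:=q_0^{1/\Lambda}-q_1^{\Lambda}.
\]
By \eqref{eq:msm}, the density $p_a^Q$ of $Y(a)$ lies between $q_a^{1/\Lambda}$ and $q_a^\Lambda$. Hence, for every completion,
\begin{equation}\label{eq:envelope}
\sigma\,(p_1^Q-p_0^Q)\ge G_\sigma\quad\text{almost everywhere},\qquad\sigma\in\{1,-1\}.
\end{equation}
We measure an effect by the part that exceeds these bounds on a window of interest:
\[
\gap(P):=\bigl\|\max(G_1,G_{-1},0)\bigr\|_{L_2([0,1]^d)} .
\]
At $\Lambda=1$ this is the $L_2$ distance between the interventional densities on the window.

\begin{assumption}[Overlap and nuisance fits]\label{ass:model}
The fits $\hat\eta=(\hat\pi,\hat p_0,\hat p_1)$ come from independent data and are treated as fixed. For known $\underline\pi\in(0,1/2]$, $B>0$ and $r=r_n\ge0$, we have $\pi,\hat\pi\ge\underline\pi$, $\ 0\le p_a,\hat p_a\le B$, and
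\[
\max_a\ \|\hat\pi(a\mid\cdot)-\pi(a\mid\cdot)\|_{L_2(P_X)}\ \sup_y\|\hat p_a(y\mid\cdot)-p_a(y\mid\cdot)\|_{L_2(P_X)}\le r .
\]
\end{assumption}

Let $\Pcal$ be the set of pairs $(P,\hat\eta)$ satisfying Assumption~\ref{ass:model}. For $0<s\le2$, let $|G|_s:=\|(-\Delta)^{s/2}G\|_{L_2(\R^d)}$ be the Sobolev seminorm. The alternatives are
\[
\Pcal(\eps):=\bigl\{(P,\hat\eta)\in\Pcal:\ |G_1|_s\le L,\ |G_{-1}|_s\le L,\ \gap(P)\ge\eps\bigr\}.
\]

\paragraph{Signed locations and orthogonal scores.}
Let $k_{v,h}$ be the $N(v,h^2I_d)$ density, and write $D:=h^{-d}$. A \emph{signed location} is a pair $u=(v,\sigma)$ in
\[
\Ucal:=\bigl((n^{-2}\mathbb Z)^d\cap[0,1)^d\bigr)\times\{1,-1\}.
\]
For a function $g$ on $\Ucal$, write $\av g$ for its average, $\|g\|^2:=\av{g^2}$, and $g_\pm$ for its positive and negative parts. Put $w(v,\sigma):=\int k_{v,h}G_\sigma$. By \eqref{eq:envelope},
\begin{equation}\label{eq:sufficient}
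\sum_{j=1}^Jw(v_j,\sigma_j)>0\quad\Longrightarrow\quad\sum_{j=1}^J\sigma_jk_{v_j,h}\ \text{ is a witness}.
\end{equation}
With $\hat m_a(x;v):=\int k_{v,h}(y)\hat p_a(y\mid x)\,dy$, define
\[
\phi_v^{a,t}:=t\left[\frac{\1\{A=a\}}{\hat\pi(a\mid X)}\{k_{v,h}(Y)-\hat m_a(X;v)\}+\hat m_a(X;v)\right]+(1-t)\1\{A=a\}k_{v,h}(Y),
\]
\[
z_{(v,1)}:=\phi_v^{1,1/\Lambda}-\phi_v^{0,\Lambda},\qquad z_{(v,-1)}:=\phi_v^{0,1/\Lambda}-\phi_v^{1,\Lambda}.
\]
At $\Lambda=1$, $z_{(v,1)}$ is the DR-ME feature. Write $\mu(u):=\E z_u$ and $\Sigma(u,u'):=\Cov(z_u,z_{u'})$.

\begin{proposition}[Properties of the scores]\label{prop:scores}
There is $C_0\ge1$, depending only on $(d,\underline\pi,B,\bar\Lambda)$, such that the following hold on $\Pcal$ for $1/n\le h\le1$.
\begin{enumerate}
\item[(a)] $|\mu-w|\le b:=C_0r$ and $|z_u|\le C_0D$.
\item[(b)] $|\Sigma(u,u')|\le C_0D$ and $\av{|\Sigma(u,\cdot)|}\le C_0$.
\item[(c)] $-C_0\gamma\le w(v,1)+w(v,-1)\le0$.
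\item[(d)] On $\Pcal(\eps)$, $\|w_+\|\ge\eps/\sqrt2-Lh^s-C_0/n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:scores}.

\section{Minimax rates for witnesses and tests}
\label{sec:rates}

Fix $\alpha\in(0,1/20]$. Let $\mathcal D_n$ be any dictionary of at most $n^{K}$ bounded measurable functions, with $K$ fixed, that contains $k_{v,h}$ for all grid points $v$ and all dyadic $h\in[1/n,1]$. It may also contain other kernels or pretrained features.

A \emph{$J$-location rule} is a possibly randomized function of the data and $\hat\eta$ that either abstains or reports a real linear combination of at most $J$ elements of $\mathcal D_n$. For $J=\infty$ it may report any bounded measurable function. A rule is \emph{valid} if, everywhere on $\Pcal$, it reports a non-witness with probability at most $\alpha$. Define
\[
\rho_J:=\inf\bigl\{\eps:\ \text{some valid $J$-location rule reports a witness with probability $\ge1-\alpha$ on all of }\Pcal(\eps)\bigr\}.
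\]
Define $\rd$ in the same way for level-$\alpha$ tests of $H_0$ with power $1-\alpha$. Rejecting whenever a valid rule reports gives such a test, so $\rd\le\rho_\infty\le\rho_J\le\rho_1$.

Throughout, $n$ is large. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(s,d,L,\underline\pi,B,\bar\Lambda,\alpha,K)$. Three rates will appear:
\[
\eg:=n^{-\frac{2s}{4s+d}},\qquad \el:=(n\log n)^{-\frac{s}{2s+d}},\qquad \ec:=\Bigl(\frac{\gamma^2}{n\log n}\Bigr)^{\frac{s}{4s+d}} .
\]

\begin{theorem}[One location is optimal under hidden confounding]\label{thm:main}
Let $d\ge1$ and $0<s\le2$, fix $\Lambda>1$, and suppose $r\le\el$. Then
\[
\rho_1\asymp\rho_\infty\asymp(n\log n)^{-s/(2s+d)} .
\]
The upper bound is attained by a one-location rule that uses neither $s$ nor $L$. The lower bound holds even with no covariates and a known propensity.
\end{theorem}

The next theorem shows how much hidden confounding this takes, and what further locations achieve when there is less.

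\begin{theorem}[The full transition]\label{thm:transition}
Let $d/4<s\le2$, and define
\[
\eps_J:=\max\Bigl\{\eg,\ \ (nJ\log n)^{-\frac s{2s+d}},\ \ \min(\ec,\el)\Bigr\}.
\]
Then $\rho_J\asymp\eps_J$, uniformly over $1\le J\le\infty$, $1\le\Lambda\le\bar\Lambda$ and $0\le r\le\eps_J$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}, using the procedures of Section~\ref{sec:learning}. Table~\ref{tab:regimes} lists the three regimes. The one-location rate is $\el$ in all of them. Hidden confounding leaves this rate unchanged and removes the advantage of richer witnesses.

\begin{table}[h]
\centering
\caption{Consequences of Theorem~\ref{thm:transition}, up to constants.}
\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
Hidden confounding $\gamma=\Lambda-1$ & $\rho_1$ & $\rho_\infty$ & Locations needed to attain $\rho_\infty$\\
\midrule
$\gamma\le\sqrt{\log n/n}$ & $\el$ & $\eg$ & $n^{d/(4s+d)}/\log n$\\
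$\sqrt{\log n/n}\le\gamma\le\el$ & $\el$ & $\ec$ & $(\el/\gamma)^{(4s+2d)/(4s+d)}$\\
$\gamma\ge\el$ & $\el$ & $\el$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

It remains to compare with tests that explain nothing. Put
\[
\eps_*:=(n\log^3n)^{-\frac s{2s+d}},\qquad\gamma_*:=\eps_*\log^2n,\qquad\ell:=1+\log\max(1,\gamma_*/\gamma),
\]
\[
\ed:=\max\Bigl\{\eg,\ \frac{\ell^2\min(\gamma,\gamma_*)}{\log^2n}\Bigr\},
\]
where the second term is read as zero when $\gamma=0$.

\begin{theorem}[Detection benchmark]\label{thm:detection}
Let $0<s\le2$, and assume that $s>d/4$ or that $\Lambda>1$ is fixed. Then $\rd\gtrsim\ed$, and $\rd\asymp\ed$ if $r\le\ed$.
\end{theorem}

The proof is in Appendix~\ref{app:detection}. For fixed $\Lambda>1$ we have $\ed=\eps_*$. Thus no test improves on one location by more than a factor of order $(\log n)^{2s/(2s+d)}$.

\begin{remark}[Effects that can be detected but not exhibited]
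Let $\gamma=n^{-t}$ with $s/(2s+d)<t<1/2$. Then $\ed\le\max(\eg,\gamma)$, and $\ec$ exceeds this by a power of $n$. At separations between the two rates, one can establish that treatment affects some function of the outcome, but no procedure can reliably name such a function.
\end{remark}

\begin{remark}[Why complex witnesses do not help]
The lower bound uses a prior under which the true law violates $H_0$ in many small cells, while its posterior mean satisfies $H_0$. The confounder that explains the posterior mean can be adjusted to fit the true law. After this adjustment, the effect on every $f$ has posterior mean zero. Without covariates, $H_0$ is a pointwise constraint, so the posterior mean leaves $H_0$ only when it does so at some single location. The argument uses the fact that a witness must withstand every completion. This is what a sensitivity analysis of the selected outcome $f(Y)$ requires.
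\end{remark}

\begin{remark}[Choice of separation]
For every completion, $\gap(P)\le\|p_1^Q-p_0^Q\|_{L_2([0,1]^d)}\le\gap(P)+C\gamma$. Also $\gamma\le\ec$ whenever $\gamma\le\el$. So throughout the transition $\gamma\lesssim\el$, Theorem~\ref{thm:transition} also holds with $\gap(P)$ replaced by the true $L_2$ effect on the window. Without covariates, $H_0$ is equivalent to $\max(G_1,G_{-1})\le0$ for every $\Lambda$.
\end{remark}

\section{Learning locations by betting}
\label{sec:learning}

At separation $\el$, the standardized mean of every score can be as small as $(\log n)^{-1/2}$. A held-out $z$-test at a selected location then has vanishing signal. We therefore pool evidence over locations and use the same evidence to select among them.

Let $\Hcal$ be the set of dyadic $h$ with $\log n\le D\le n/\log^2n$. For $h\in\Hcal$, define the stake $\tau$ and the wealth $W_u$ by
\[
\tau:=\Bigl(\frac{n\log D}{16C_0D}\Bigr)^{1/2},\qquad W_u:=\prod_{i=1}^n\Bigl\{1+\frac\tau n z_u(Z_i)\Bigr\}.
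\]
For large $n$ we have $\tau|z_u|/n\le1/2$, so $W_u>0$. These products are the betting statistics of \citep{waudby2024}, and averaging them is a standard way to pool evidence \citep{vovk2021}. We \emph{draw} locations with probability proportional to $W_u$, in the manner of the exponential mechanism \citep{mcsherry2007}. The next inequality controls the error of the draw.

\begin{proposition}[Selection inequality]\label{prop:selection}
Given the data, let $u_1,\dots,u_J$ be independent draws from $\Ucal$ with probabilities proportional to $W_u$. Put $N:=\av{We^{-\tau w}}$. Then, on $\Pcal$,
\[
\Pr\Bigl(\sum_{j=1}^Jw(u_j)\le0\ \Big|\ \text{data}\Bigr)\le\Bigl(\frac N{\av W}\Bigr)^J,\qquad\Pr\bigl(N>2e^{\tau b}\bigr)\le D^{-3/4}.
\]
\end{proposition}

The unobservable $N$ stays small under every law, null or not. A large observed average wealth therefore certifies the draw.

Very large signals are handled by a scan. Let $\bar z_u$ be the sample mean of $z_u$. By Proposition~\ref{prop:scores}, Bernstein's inequality and a union bound, there is $C_1=C_1(C_0,d)$ such that the event
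\begin{equation}\label{eq:scan}
\mathcal E_h:=\Bigl\{\max_u|\bar z_u-\mu(u)|\le\omega\Bigr\},\qquad\omega:=C_1\sqrt{D\log n/n},
\end{equation}
has probability at least $1-1/n$. The scan \emph{fires} if $\max_u\bar z_u>\omega+b$, and it then reports $\sigma k_{v,h}$ for a maximizer $(v,\sigma)$. On $\mathcal E_h$, any such report is a witness, and the scan fires whenever $\max_u\mu(u)>2\omega+b$.

\paragraph{One-location rule.}
Take the bandwidths $h\in\Hcal$ in turn. If the scan fires, give its report and stop. Otherwise, if $\av W\ge4e^{\tau b}/\alpha$, draw one signed location $(v,\sigma)$, report $\sigma k_{v,h}$ and stop. Abstain if no bandwidth produces a report.

\begin{theorem}[Adaptive one-location rule]\label{thm:one}
The one-location rule is valid. If $0<s\le2$ and $r\le\el$, it reports a witness with probability at least $1-\alpha$ on $\Pcal(C\el)$, for every $\Lambda\in[1,\bar\Lambda]$.
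\end{theorem}

\paragraph{$J$-location rule.}
Let $h$ be the largest dyadic number not exceeding $\eps_J^{1/s}$, let $M$ be a constant, and put
\[
\hat E:=\frac1{n(n-1)}\sum_{i\ne i'}\av{z(Z_i)z(Z_{i'})}.
\]
If the scan fires, give its report. Otherwise, if $\hat E>2M^2\eps_J^2$, draw $J$ signed locations and report $\sum_j\sigma_jk_{v_j,h}$. Abstain in all other cases.

\begin{theorem}[Many locations]\label{thm:many}
Let $d/4<s\le2$, $J<\infty$ and $r\le\eps_J<\el$. For a large enough constant $M$, the $J$-location rule is valid, and it reports a witness with probability at least $1-\alpha$ on $\Pcal(C\eps_J)$.
\end{theorem}

The proofs are in Appendix~\ref{app:learning}. For $J>1$ the guarantee applies to the reported sum, and not to each of its terms.

\section{Discussion}

Without hidden confounding, restricting attention to a few locations has a polynomial cost. Once findings must withstand even a slowly vanishing amount of it, one location attains the best rate available to any witness. This gives finite-location methods a minimax justification in the observational setting for which DR-ME was proposed.

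The results have limits. The restriction $s\le2$ reflects our use of a nonnegative kernel, which is what makes validity free of smoothness assumptions. The condition $s>d/4$ keeps many observations in each cell, and Theorem~\ref{thm:main} does not need it. The nuisance bound $r$ must be known, although it may exceed $n^{-1/2}$. With predictive covariates and fixed $\Lambda$, some laws with zero gap still violate $H_0$, because counterfactual densities must integrate to one within each stratum \citep{dorn2023}. Our rules remain valid at those laws but have no power guarantee there. Finally, we have not optimized constants or studied finite-sample performance.

\begin{thebibliography}{99}\small
\bibitem{bekerman2026} W.~Bekerman, A.~Mehta, R.~E. Hasson, L.~E. Robinson, D.~S. Small, and C.~B. Fogarty. Powerful multivariate sensitivity analysis via sample splitting in an observational study of the effects of poverty on cardiovascular disease risk factors. arXiv:2606.04416, 2026.
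\bibitem{blanchard2018} G.~Blanchard, A.~Carpentier, and M.~Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.}, 12, 2018.
\bibitem{cai2011} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{canonne2022} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.
\bibitem{choi2024} I.~Choi and I.~Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976, 2024.
\bibitem{chwialkowski2015} K.~Chwialkowski, A.~Ramdas, D.~Sejdinovic, and A.~Gretton. Fast two-sample testing with analytic representations of probability measures. In \emph{NeurIPS}, 2015.
\bibitem{dorn2023} J.~Dorn and K.~Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
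\bibitem{fogarty2016} C.~B. Fogarty and D.~S. Small. Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. \emph{J. Amer. Statist. Assoc.}, 111, 2016.
\bibitem{gretton2012} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{han2020} Y.~Han, J.~Jiao, and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields}, 177, 2020.
\bibitem{heller2009} R.~Heller, P.~R. Rosenbaum, and D.~S. Small. Split samples and design sensitivity in observational studies. \emph{J. Amer. Statist. Assoc.}, 104, 2009.
\bibitem{ingster1993} Yu.~I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.}, 2, 1993.
\bibitem{jitkrittum2016} W.~Jitkrittum, Z.~Szab\'o, K.~Chwialkowski, and A.~Gretton. Interpretable distribution features with maximum testing power. In \emph{NeurIPS}, 2016.
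\bibitem{juditsky2002} A.~Juditsky and A.~Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.}, 30, 2002.
\bibitem{kania2025} L.~Kania, T.~Manole, L.~Wasserman, and S.~Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
\bibitem{leman2026} R.~Leman, B.~Bozkurt, S.~Tanji, A.~Gretton, and H.~Zenati. Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227, 2026.
\bibitem{lepski1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{martinez2023} D.~Martinez Taboada, A.~Ramdas, and E.~Kennedy. An efficient doubly-robust test for the kernel treatment effect. In \emph{NeurIPS}, 2023.
\bibitem{mcsherry2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{rivlin1990} T.~J. Rivlin. \emph{Chebyshev Polynomials}, 2nd edition. Wiley, 1990.
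\bibitem{rosenbaum2016} P.~R. Rosenbaum. Using Scheff\'e projections for multiple outcomes in an observational study of smoking and periodontal disease. \emph{Ann. Appl. Stat.}, 10, 2016.
\bibitem{schrab2023} A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj, and A.~Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{tan2006} Z.~Tan. A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.}, 101, 2006.
\bibitem{vovk2021} V.~Vovk and R.~Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49, 2021.
\bibitem{waudby2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. Ser. B}, 86, 2024.
\bibitem{zenati2026} H.~Zenati and A.~Gretton. Semiparametric efficient test for interpretable distributional treatment effects. arXiv:2605.08034, 2026.
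\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:scores} treats the scores and Appendix~\ref{app:learning} the two rules. Appendix~\ref{app:lower} proves the lower bounds for witnesses and completes Theorems~\ref{thm:main} and~\ref{thm:transition}. Appendix~\ref{app:detection} proves Theorem~\ref{thm:detection}. All $o(1)$ terms are uniform over the laws considered.

\section{Proofs for Section~\ref{sec:scores}}
\label{app:scores}

\subsection{Proof of Proposition~\ref{prop:scores}}

\begin{proof}
(a) Let $m_a(x;v):=\int k_{v,h}\,p_a(\cdot\mid x)$. Conditioning on $X$ gives the usual doubly robust identity, as in \citep{zenati2026}:
\[
\E\phi_v^{a,t}-\int k_{v,h}q_a^t=t\,\E\Bigl[\frac{\pi(a\mid X)-\hat\pi(a\mid X)}{\hat\pi(a\mid X)}\{m_a(X;v)-\hat m_a(X;v)\}\Bigr].
\]
By the Cauchy--Schwarz and Minkowski inequalities, this is at most $\bar\Lambda r/\underline\pi$ in absolute value. Since $0\le\hat m_a\le B$, we also have $|z_{(v,\sigma)}|\le C\{k_{v,h}(Y)+1\}\le CD$.

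(b) The density of $Y$ is at most $B$, so $\E|z_u|\le C$. The grid mesh is at most $h$, so the grid average of $v\mapsto k_{v,h}(y)$ is at most $2^d$ for every $y$. Hence $\av{|z|}\le C$. Both claims follow from $|\Sigma(u,u')|\le\E|z_uz_{u'}|+C$.

(c) We have $G_1+G_{-1}=-(\Lambda-\Lambda^{-1})\sum_a\E[\pi(1-a\mid X)p_a(\cdot\mid X)]\in[-2B\gamma,0]$.

(d) Extend $w(\cdot,\sigma)=k_{0,h}*G_\sigma$ to $\R^d$. Since $1-e^{-t^2/2}\le|t|^s$ for $s\le2$, Plancherel's theorem gives $\|w(\cdot,\sigma)-G_\sigma\|_{L_2}\le Lh^s$. As $G_\sigma$ is bounded, $w(\cdot,\sigma)$ is $C/h$-Lipschitz, so it varies by at most $C/n$ on a grid cell. At most one of $G_1(y)$ and $G_{-1}(y)$ is positive, so $\sum_\sigma\|(G_\sigma)_+\|^2_{L_2([0,1]^d)}=\gap(P)^2$. The triangle inequality gives the claim.
\end{proof}

\subsection{Variance bounds}

Proposition~\ref{prop:scores}(b) and $2|g(u)g(u')|\le g(u)^2+g(u')^2$ give, for every $g:\Ucal\to\R$ and $j\ge1$,
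\begin{equation}\label{eq:schur}
|\Ucal|^{-2}\sum_{u,u'}|g(u)g(u')|\,|\Sigma(u,u')|^j\le D^{-1}(C_0D)^j\|g\|^2 .
\end{equation}

For a polynomial $F$, let $U_F(u)$ be the $U$-statistic obtained by replacing each monomial $t^j$ with the average of $\prod_{i\in I}z_u(Z_i)$ over all $j$-subsets $I$ of $\{1,\dots,n\}$.

\begin{lemma}[Polynomial statistics]\label{lem:ustat}
If $F$ has degree $m\le n/2$, then $\E\av{U_F}=\av{F(\mu)}$ and
\[
\Var\av{U_F}\le\frac1D\sum_{j=1}^m\Bigl(\frac{2C_0D}n\Bigr)^j\frac{\|F^{(j)}(\mu)\|^2}{j!}.
\]
\end{lemma}

\begin{proof}
Let $H_j(u)$ be the average of $\prod_{i\in I}\{z_u(Z_i)-\mu(u)\}$ over $j$-subsets. Expanding the products gives $U_F=\sum_{j\ge0}F^{(j)}(\mu)H_j/j!$. Terms of different order are uncorrelated. For $j\ge1$, $\E H_j=0$ and $\E H_j(u)H_j(u')=\Sigma(u,u')^j/\binom nj$. Now use $j!\binom nj\ge(n/2)^j$ and \eqref{eq:schur}.
\end{proof}

Taking $F(t)=t^2$ gives $\E\hat E=\|\mu\|^2$ and $\Var\hat E\le C(\|\mu\|^2/n+D/n^2)$. Suppose $\eps\ge\eg$ and $D\asymp\eps^{-d/s}$. Then $1/n\le\eps^2$ and $D/n^2\lesssim\eps^4$, so Chebyshev's inequality yields, for $M\ge1$,
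\begin{equation}\label{eq:gate}
\Pr(\hat E>2M^2\eps^2)\le\frac C{M^2}\ \text{ if }\|\mu\|\le M\eps,\qquad
\Pr(\hat E\le2M^2\eps^2)\le\frac C{M^2}\ \text{ if }\|\mu\|\ge2M\eps .
\end{equation}

\section{Proofs for Section~\ref{sec:learning}}
\label{app:learning}

Fix $h\in\Hcal$. Put $x(u):=n\log\{1+\tau\mu(u)/n\}$ and $\widetilde W_u:=e^{-x(u)}W_u$, so that $\E\widetilde W_u=1$. Since $\tau|\mu|/n\le1/2$,
\begin{equation}\label{eq:x}
x\le\tau\mu,\qquad x_+\ge\tau\mu_+/2,\qquad|x-\tau\mu|\le(\tau\mu)^2/n .
\end{equation}

\begin{lemma}[Concentration of wealth]\label{lem:wealth}
For every nonrandom $g:\Ucal\to\R$, $\ \Var\av{g\widetilde W}\le D^{-3/4}\|g\|^2$.
\end{lemma}

\begin{proof}
By independence of the observations,
\[
\Cov(\widetilde W_u,\widetilde W_{u'})=\Bigl[1+\frac{(\tau/n)^2\,\Sigma(u,u')}{\{1+\tau\mu(u)/n\}\{1+\tau\mu(u')/n\}}\Bigr]^n-1 .
\]
In absolute value this is at most $\exp\{4\tau^2|\Sigma(u,u')|/n\}-1$. Expand the exponential and apply \eqref{eq:schur} to each term. The variance is then at most $D^{-1}\exp(4C_0\tau^2D/n)\|g\|^2=D^{-3/4}\|g\|^2$.
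\end{proof}

\subsection{Proof of Proposition~\ref{prop:selection}}

\begin{proof}
Given the data, each $e^{-\tau w(u_j)}$ has mean $N/\av W$. The first claim is Markov's inequality for their product. For the second, $N=\av{g\widetilde W}$ with $0\le g=e^{x-\tau w}\le e^{\tau b}$. Thus $\E N\le e^{\tau b}$ and $\Var N\le D^{-3/4}e^{2\tau b}$, and Chebyshev's inequality applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
\emph{Validity.} With probability at least $1-\sum_{h\in\Hcal}(n^{-1}+D^{-3/4})=1-o(1)$, both $\mathcal E_h$ and $N\le2e^{\tau b}$ hold for all $h\in\Hcal$. On this event every scan report is a witness. The stopping bandwidth is determined by the data, before the draw. By \eqref{eq:sufficient} and Proposition~\ref{prop:selection}, a drawn location fails to be a witness with conditional probability at most $N/\av W\le\alpha/2$. The total error is at most $\alpha/2+o(1)$.

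\emph{Power.} It suffices to show that the rule reports with probability $1-o(1)$ on $\Pcal(M\el)$, for a large constant $M$. Let $h$ be the largest dyadic number not exceeding $\el^{1/s}$. Then $D\asymp(n\log n)^{d/(2s+d)}$, so $h\in\Hcal$. Also $\tau\el\asymp1$ and $\tau b\le C$.

If $\max\mu>2\omega+b$, the scan fires on $\mathcal E_h$. Otherwise $x\le\tau(2\omega+b)\le C\log n$. By \eqref{eq:x} and Proposition~\ref{prop:scores}(a,d),
\[
\|x_+\|\ge\tau(\|w_+\|-b)/2\ge cM .
\]
Now $\av W=\av{e^x\widetilde W}\ge\frac12\av{x_+^2\widetilde W}$. The right side has mean $\|x_+\|^2/2$. By Lemma~\ref{lem:wealth}, its standard deviation is at most $CD^{-3/8}(\log n)\|x_+\|$. Hence $\av W\ge cM^2$ with probability $1-o(1)$. For large $M$ this exceeds $4e^{\tau b}/\alpha$, so the rule reports at this bandwidth if it has not stopped earlier.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

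\begin{proof}
Write $\eps=\eps_J$. Since $\eg\le\eps<\el$ and $s>d/4$, we have $n^c\le D\le n^{1-c}$. Thus $h\in\Hcal$ and $\tau^2\asymp\eps^{d/s}n\log n$. The inequality $\eps<\el$ also forces $\ec\le\eps$. The definition of $\eps_J$ now gives
\begin{equation}\label{eq:relations}
D^{-1/4}\lesssim\tau\eps\lesssim1,\qquad J\tau^2\eps^2\gtrsim1,\qquad\gamma\lesssim\tau\eps^2\lesssim\eps,\qquad b\lesssim\eps .
\end{equation}
Below, $c$ and $C$ do not depend on $M$.

\emph{Validity.} Scan reports are witnesses on $\mathcal E_h$. If $\max\mu>2\omega+b$, the scan fires on $\mathcal E_h$ and no draw is made. If $\|\mu\|\le M\eps$, a draw is made with probability at most $C/M^2$, by \eqref{eq:gate}. So assume
\[
\max\mu\le2\omega+b,\qquad R:=\tau\|\mu\|>M\tau\eps .
\]
Proposition~\ref{prop:scores}(a,c) gives $\mu_-(v,\sigma)\le\mu_+(v,-\sigma)+C\eps$. Therefore $\tau\max|\mu|\le C\log n$. It also gives $\|\mu\|\le2\|\mu_+\|+C\eps$, so $\|\mu_+\|\ge\|\mu\|/3$ for large $M$.

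Put $\delta:=x-\tau w$. By \eqref{eq:x} and \eqref{eq:relations},
\[
|\delta|\le\tau b+C(\log^2n)/n\le C\tau\eps\le C .
\]
We have $e^x\ge1+x+x_+^2/2$, and $e^\delta\le1+\delta+C\delta^2$ because $\delta$ is bounded. Hence
\[
\av W-N=\av{(e^x-e^\delta)\widetilde W}\ge\av{g\widetilde W},\qquad g:=\tau w+x_+^2/2-C\delta^2 .
\]
By Proposition~\ref{prop:scores}(c), $\tau\av w\ge-C_0\tau\gamma\ge-C\tau^2\eps^2$. Also $R/6\le\|x_+\|\le R$. For large $M$ it follows that
\[
\av g\ge R^2/72-C\tau^2\eps^2\ge R^2/100,\qquad\|g\|\le CR\log n .
\]
By Lemma~\ref{lem:wealth}, the standard deviation of $\av{g\widetilde W}$ is at most $CD^{-3/8}R\log n$. This is $o(R^2)$, since $R\gtrsim D^{-1/4}$. So with probability $1-o(1)$ we have both $\av W-N\ge R^2/200$ and $N\le2e^{\tau b}\le C$. On that event, Proposition~\ref{prop:selection} bounds the conditional probability that the draws give a non-witness by
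\[
(1+cR^2)^{-J}\le(cJM^2\tau^2\eps^2)^{-1}\le C/M^2 .
\]
In all cases the error is at most $C/M^2+o(1)$, which is below $\alpha/2$ for large $M$.

\emph{Power.} On $\Pcal(M'\eps)$ with $M'$ a large enough constant, Proposition~\ref{prop:scores}(a,d) gives $\|\mu\|\ge2M\eps$. By \eqref{eq:gate}, the rule abstains with probability at most $C/M^2\le\alpha/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}: witnesses}
\label{app:lower}

\subsection{A family of laws}
\label{app:family}

Take $X$ constant and $\pi=\hat\pi=1/2$, and fix any admissible $\hat p_0,\hat p_1$. The product in Assumption~\ref{ass:model} is then zero.

Let $\chi$ be a smooth compactly supported density that equals a constant $\chi_*\in(0,1]$ on $[0,1]^d$. By dilation, $\sup\chi$ and $|\chi|_s$ can be made as small as we wish. Let $\chi':=\chi(\cdot-y_0)$ have support disjoint from that of $\chi$. Let $\psi$ be smooth and supported in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on a set of measure at least $1/2$.

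Given a small amplitude $\eps$, put $h:=1/\lfloor(C_2\eps)^{-1/s}\rfloor$, with $C_2$ a large constant, and $D:=h^{-d}\asymp\eps^{-d/s}$. We always choose $\eps$ so that
\begin{equation}\label{eq:range}
\eps\gtrsim\eg,\qquad n^c\le D\le n^{1-c}.
\end{equation}
Divide $[0,1]^d$ into $D$ cubes $y_j+[0,h]^d$. Let $I_j$ be the union of the $j$th cube and its translate by $y_0$, and put
\[
\psi_j(y):=\psi\bigl((y-y_j)/h\bigr)-\psi\bigl((y-y_0-y_j)/h\bigr).
\]
For $\lambda\in[1,\Lambda]$ and $\theta\in\R^D$ with $\max_j|\theta_j|=o(1)$, let $P^\theta$ have control and treated densities
\[
p_0:=\frac{\chi+\lambda\chi'}{1+\lambda},\qquad p_1^\theta:=\frac{\lambda\chi+\chi'}{1+\lambda}+\sum_j\theta_j\psi_j .
\]
These laws belong to $\Pcal$, and
\[
G_1=\tfrac12(1+\Lambda^{-1})(p_1^\theta-\Lambda p_0),\qquad G_{-1}=\tfrac12(1+\Lambda^{-1})(p_0-\Lambda p_1^\theta).
\]
We use three facts.

\paragraph{(F1) Null laws.}
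If $\lambda=\Lambda$ and $-c\gamma\le\theta_j\le0$ for all $j$, then $p_1^\theta/p_0\in[\Lambda^{-1},\Lambda]$, because $p_0$ is bounded below on each $I_j$. Setting $Y(0)=Y(1)=Y$ then gives a completion, so $H_0$ holds.

\paragraph{(F2) Alternatives.}
Suppose $\Lambda-\lambda\le\eps$, $\sum_j\theta_j^2\le CD\eps^2$, and $\theta_j=\eps$ for at least $cD$ indices. Then $P^\theta\in\Pcal(c'\eps)$. Indeed, $G_1\ge\eps/4$ wherever $\theta_j=\eps$ and $\psi_j=1$. Also, $|G|_s\le\|G\|_{L_2}^{1-s/2}|G|_2^{s/2}$ and the supports of the $\psi_j$ are disjoint, so $|\sum_j\theta_j\psi_j|_s\le Ch^{-s}\eps\le C/C_2$.

\paragraph{(F3) Product structure.}
Condition on the treatments, on the control outcomes, on the treated outcomes outside $\bigcup_jI_j$, and on which $I_j$ contains each remaining outcome. The law of this information does not depend on $\theta$, since $\int\psi_j=0$. The number $n_j$ of treated outcomes in $I_j$ has mean at most $n/(2D)$. By \eqref{eq:range} and Chernoff's bound, $\max_jn_j\le n/D$ with probability $1-o(1)$. We work conditionally, on this event.

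The remaining outcomes are then independent. Those in $I_j$ have density $1+\theta_j\zeta_j$ with respect to their law at $\theta=0$. Here $\zeta_j:=\psi_j/p_1^0$ is bounded by $C$ and has mean zero under that law.

\subsection{The global testing bound}

The following is Ingster's argument \citep{ingster1993}, applied at the boundary of the null.

\begin{lemma}\label{lem:ingster}
If $d/4<s\le2$, then $\rd\gtrsim\eg$ for all $\Lambda\in[1,\bar\Lambda]$.
\end{lemma}

\begin{proof}
Take $\lambda=\Lambda$ and $\eps=c_1\eg$. Compare $\theta=0$ with $\theta=\eps\xi$, where $\xi$ is uniform on $\{\pm1\}^D$. The first law is null by (F1). The second lies in $\Pcal(c\eps)$ with prior probability $1-o(1)$, by (F2). By (F3), the likelihood ratio of the mixture has second moment
\[
\prod_j\sum_{i\text{ even}}\binom{n_j}i(\eps^2\E\zeta_j^2)^i\le\prod_j\cosh(Cn_j\eps^2)\le\exp(Cn^2\eps^4/D).
\]
This is arbitrarily close to one for small $c_1$, so no test has level $\alpha$ and power $1-\alpha$.
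\end{proof}

\subsection{The witness bound}

\begin{lemma}[Fourth-moment bound]\label{lem:fourth}
Let $\xi_j$ be independent signs with means $\beta_j\in[-1/2,1/2]$. Let $S=\sum_ja_j(\xi_j-\beta_j)$ have standard deviation $\varsigma$. Then $\Pr(S\le-\varsigma/50)\ge1/14$.
\end{lemma}

\begin{proof}
The case $\varsigma=0$ is trivial. Each $\xi_j-\beta_j$ has kurtosis $(1+3\beta_j^2)/(1-\beta_j^2)\le3$, so $\E S^4\le3\varsigma^4$. H\"older's inequality gives $\E|S|\ge\varsigma/\sqrt3$, and hence $\E S_-\ge\varsigma/\sqrt{12}$. By Cauchy--Schwarz, $\E S_-\le\varsigma/50+\varsigma\Pr(S\le-\varsigma/50)^{1/2}$. Finally, $(12^{-1/2}-1/50)^2>1/14$.
\end{proof}

\begin{proposition}[No reliable witness]\label{prop:lower}
Assume \eqref{eq:range} and put $\bar\tau:=\sqrt{n\log n/D}$. There is $c_0>0$ such that:
\begin{enumerate}
\item[(i)] if $\bar\tau\eps^2\le c_0\min(\eps,\gamma)$, then $\rho_\infty\ge c\eps$;
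\item[(ii)] if $\sqrt J\,\bar\tau\eps\le c_0$, then $\rho_J\ge c\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\kappa:=\min(\eps,\gamma)$, $\lambda:=\Lambda-\kappa$ and $\theta:=\eps\xi$, with $\xi$ uniform on $\{\pm1\}^D$. By (F2), $P^\theta\in\Pcal(c\eps)$ with prior probability $1-o(1)$. We show that, for data outside an event of probability $o(1)$, every permitted report has posterior probability at least $1/14-o(1)$ of not being a witness. Since $\alpha<1/14$, this proves both claims.

\emph{The posterior.} By (F3), the $\xi_j$ are independent given the data. Their means are $\beta_j=\tanh(\mathcal L_j/2)$, where $\mathcal L_j$ is the sum of $\log\{(1+\eps\zeta_j)/(1-\eps\zeta_j)\}$ over the treated outcomes in $I_j$. Given $\xi_j$, these $n_j$ terms are independent, are bounded by $C\eps$, and have means of order at most $\eps^2$. In both cases $n_j\eps^2\le\bar\tau^2\eps^2\le1$. Hoeffding's inequality and $|\beta_j|\le|\mathcal L_j|$ show that $\beta_j$ is sub-Gaussian with scale $C\eps\sqrt{n/D}$. Under the conditioning in (F3), the $\beta_j$ are also independent, and $\E\beta_j=\E\xi_j=0$. In particular, with probability $1-o(1)$,
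\begin{equation}\label{eq:beta}
\max_j|\beta_j|\le C\bar\tau\eps\le Cc_0\le1/2 .
\end{equation}

\emph{Part (i).} Fix data satisfying \eqref{eq:beta}, and any bounded $f$. Let $\bar p_1:=p_1^{\eps\beta}$ be the posterior mean of the treated density. On the set $\{p_0>0\}$, define
\[
t:=p_0/\bar p_1,\qquad\delta:=p_1^\theta-\bar p_1=\eps\sum_j(\xi_j-\beta_j)\psi_j,\qquad\iota:=\int t\delta .
\]
The ratio $p_0/p_1^0$ takes only the values $\lambda$ and $1/\lambda$. By \eqref{eq:beta}, $t$ differs from it by at most $C\bar\tau\eps^2\le Cc_0\kappa$. For small $c_0$, therefore,
\begin{equation}\label{eq:slack}
\Lambda^{-1}+c\kappa\le t\le\Lambda-c\kappa .
\end{equation}
Under the posterior, $\iota$ has mean zero and variance at most $C\eps^2/D$. Moreover,
\[
\frac{\eps}{\kappa\sqrt D}\le\frac{c_0}{\bar\tau\eps\sqrt D}=\frac{c_0}{\eps\sqrt{n\log n}}\to0 .
\]
So $\iota=o(\kappa)$ on an event of posterior probability $1-o(1)$.

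On that event, specify the unobserved conditional densities by
\[
Y(1)\mid A=0\ \sim\ tp_1^\theta-\iota p_0,\qquad Y(0)\mid A=1\ \sim\ \bar p_1,
\]
and let $Y(0)$ and $Y(1)$ be independent given $A$. The first function equals $p_0+t\delta-\iota p_0$, so it integrates to one. Its ratio to $p_1^\theta$ is $t-\iota p_0/p_1^\theta$, which lies in $[\Lambda^{-1},\Lambda]$ by \eqref{eq:slack}. The ratio of the second to $p_0$ is $1/t\in[\Lambda^{-1},\Lambda]$. We have thus defined a completion $Q$ of $P^\theta$, and
\[
\E_Qf(Y(1))-\E_Qf(Y(0))=\frac12\int f\,(\delta+t\delta-\iota p_0).
\]
The right side is linear in $\delta$. It therefore equals $\sum_ja_j(\xi_j-\beta_j)$, with coefficients that depend only on $f$ and the data. By Lemma~\ref{lem:fourth}, it is nonpositive with posterior probability at least $1/14$. So $f$ fails to be a witness with posterior probability at least $1/14-o(1)$.

\emph{Part (ii).} If $\gamma>\eps$, part (i) applies. Otherwise $\lambda=1$ and $p_1^0=p_0$. Under the completion with no confounding, the effect on $f$ is $\eps\sum_ja_j\xi_j$, where $a_j:=\int f\psi_j$.

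For a $J$-location rule, the vector $a$ lies in one of at most $n^{KJ}$ fixed subspaces of $\R^D$, each of dimension at most $J$. Their unit spheres have $1/2$-nets of size at most $5^J$. A union bound over these nets shows that, with probability $1-o(1)$, all such vectors satisfy
\[
\Bigl|\sum_ja_j\beta_j\Bigr|\le C\eps\sqrt{n/D}\,\sqrt{J\log n}\,\|a\|_{\ell_2}\le Cc_0\|a\|_{\ell_2}.
\]
By \eqref{eq:beta}, the posterior standard deviation of $\sum_ja_j\xi_j$ is at least $\|a\|_{\ell_2}/2$. For small $c_0$, Lemma~\ref{lem:fourth} shows that the effect is nonpositive with posterior probability at least $1/14$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:transition}}

\begin{proof}
\emph{Upper bounds.} Theorem~\ref{thm:one} gives the upper bound in Theorem~\ref{thm:main}. In Theorem~\ref{thm:transition} we always have $\eps_J\le\el$. Use Theorem~\ref{thm:one} if $\eps_J=\el$ and Theorem~\ref{thm:many} otherwise. For $J=\infty$ use $n$ locations, since $\eps_J=\eps_\infty$ at $J=n$.

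\emph{Lower bounds.} Note that $\bar\tau^2\asymp\eps^{d/s}n\log n$. For small $c_1$, the amplitude $\eps=c_1\min(\ec,\el)$ satisfies the condition of Proposition~\ref{prop:lower}(i). The amplitude $\eps=c_1(nJ\log n)^{-s/(2s+d)}$ satisfies the condition of part (ii).

For fixed $\Lambda>1$ the first amplitude is $c_1\el$, which satisfies \eqref{eq:range} for every $s>0$. This proves Theorem~\ref{thm:main}. For Theorem~\ref{thm:transition}, Lemma~\ref{lem:ingster} gives $\rho_J\gtrsim\eg$. Each of the other two terms of $\eps_J$ matters only when it exceeds $\eg$. In that case \eqref{eq:range} holds because $s>d/4$, and Proposition~\ref{prop:lower} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}: detection}
\label{app:detection}

The proof of Theorem~\ref{thm:detection} uses unbiased polynomial statistics and moment matching, in the tradition of \citep{lepski1999,juditsky2002,cai2011}. As in \citep{han2020}, we bound a moment of the priors so that they respect the smoothness constraint.

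Put $\beta:=2+d/s$, so that $n\eps_*^\beta=\log^{-3}n$. The second term of $\ed$ equals $\eps_*\ell^2e^{1-\ell}$, which is at most $2\eps_*$. Under the assumptions of the theorem, \eqref{eq:range} therefore holds for every $\eps\asymp\ed$.

\subsection{Lower bound}

\begin{lemma}[Matching moments]\label{lem:moments}
For every $m\ge2$ there are probability measures $\nu_0$ on $[-m^2,0]$ and $\nu_1$ on $[-m^2,1]$ whose moments agree up to order $m$. Their second moments are at most $C$, and $\nu_1(\{1\})\ge c$.
\end{lemma}

\begin{proof}
Let $\mathcal T:=\{-i^2:0\le i\le m\}\cup\{1,-2,-3\}$. Give $t\in\mathcal T$ the weight
\[
\nu(t):=(m!)^2\Big/\prod_{t'\in\mathcal T\setminus\{t\}}(t-t').
\]
These weights define a multiple of a divided difference, so $\nu$ annihilates polynomials of degree at most $m+2$.

For $t\in\{1,-2,-3\}$, the product $\prod_{i=1}^m|1+t/i^2|$ is bounded above and below uniformly in $m$. Thus $|\nu(t)|\asymp1$ at these three points, and $\nu(1)>0$. For $t=-i^2$,
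\[
\prod_{0\le j\le m,\ j\ne i}|j^2-i^2|\ge(m-i)!\,(m+i)!/2\ge(m!)^2/2,
\]
so $|\nu(-i^2)|\le C(1+i)^{-6}$. Take $\nu_1$ and $\nu_0$ to be the normalized positive and negative parts of $\nu$.
\end{proof}

\begin{proof}[Proof of the lower bound]
By Lemma~\ref{lem:ingster} we may assume $\ed>\eg$, which implies $\ell\le\log n$. In the family of Appendix~\ref{app:family}, take
\[
\lambda=\Lambda,\qquad\eps=c_1\ed,\qquad m=\lceil4\log n/\ell\rceil\le5\log n/\ell .
\]
Draw the $\theta_j/\eps$ independently, either all from $\nu_0$ or all from $\nu_1$. Then $|\theta_j|\le\eps m^2\le25c_1\min(\gamma,\gamma_*)$. For small $c_1$, the first prior is supported on $H_0$, by (F1). The second gives probability $1-o(1)$ to $\Pcal(c\eps)$, by (F2) and Chebyshev's inequality.

Under (F3), products of $\zeta_j$ over distinct sets of observations are orthogonal at $\theta=0$. Hence the squared $L_2$ distance between the two mixture likelihood ratios in $I_j$ is
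\[
\sum_{i>m}\binom{n_j}i(\eps^2\E\zeta_j^2)^i\Bigl(\int t^i\,d(\nu_1-\nu_0)\Bigr)^2\le4\sum_{i>m}\bigl(Cn_j\eps^2m^3\bigr)^i,
\]
where we used $\binom{n_j}i\le(en_j/m)^i$. Since $\beta>2$,
\[
Cn_j\eps^2m^3\le Cn\eps^\beta m^3\le Cc_1^\beta\ell^{2\beta-3}e^{-\beta\ell}\le e^{-\ell}
\]
for small $c_1$. The squared distance is thus at most $4e^{-\ell m}\le4n^{-4}$. Summing total variation over the cells, the two mixtures are at distance at most $Dn^{-2}+o(1)=o(1)$. So $\rd\ge c\eps$.
\end{proof}

\subsection{Upper bound}

Let $T_m$ be the Chebyshev polynomial of even degree $m\ge2$. We use the classical facts \citep{rivlin1990} that, for $0\le j\le m$,
\[
\max_{[-1,1]}|T_m^{(j)}|=T_m^{(j)}(1)=\prod_{i=0}^{j-1}\frac{m^2-i^2}{2i+1}\le\frac{m^{2j}}{j!}.
\]
All roots $t_i$ of $T_m$ lie in $(-1,1)$. The ratio $T_m^{(j)}(t)/T_m(t)$ is a sum of products of the terms $1/(t-t_i)$, so it is nonincreasing on $[1,\infty)$. Using evenness, and Taylor expansion at $1$ with $T_m''(1)\ge m^4/4$, we obtain for all real $t$
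\begin{equation}\label{eq:cheb}
|T_m^{(j)}(t)|\le\frac{m^{2j}}{j!}\max\{1,|T_m(t)|\},\qquad T_m(t)\ge-1+\frac{m^4}8(t-1)_+^2 .
\end{equation}

\begin{proof}[Proof of the upper bound]
Let $\eps=M\ed$, with $M\ge1$ a large constant, and let $h$ be the largest dyadic number not exceeding $\eps^{1/s}$. Then $b\le C_0\eps$. Under $H_0$, \eqref{eq:envelope} gives $w\le0$, so Proposition~\ref{prop:scores}(a,c) gives
\begin{equation}\label{eq:nullrange}
-C_0\gamma-b\le\mu\le b .
\end{equation}
If $\gamma\le\eps$, then $\|\mu\|\le2C_0\eps$ under $H_0$. By \eqref{eq:gate} and Proposition~\ref{prop:scores}(d), a test based on $\hat E$ succeeds at separation $C\eps$.

Now suppose $\gamma>\eps$. Put $R:=3C_0\gamma$, and let $m$ be the smallest positive even integer with $m^2\ge R/\eps$. Then $1/\eps\le m^2/R\le9/\eps$ and $m\le n/2$. Define
\[
F(t):=T_m\Bigl(1+\frac{t-b}R\Bigr).
\]
We reject if the scan fires or if $\av{U_F}>2$.

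\emph{Variance.} Let $V:=C_3D/n$, where $C_3\ge2C_0$ is large enough that $2\omega^2/V\le(\log D)/8$. Since $\log D\gtrsim\log n$, the constant $C_3$ need not depend on $M$. We claim that, for large $M$,
\begin{equation}\label{eq:S}
S:=\sum_{j=0}^m\frac{(81V/\eps^2)^j}{(j!)^3}\le D^{1/4}.
\end{equation}
Since $\eps\ge M\eps_*e^{1-\ell}$, we have
\[
81V/\eps^2\le C/(n\eps^\beta)\le CM^{-\beta}e^{\beta(\ell-1)}\log^3n .
\]
Using $\sum_jy^{3j}/(j!)^3\le e^{3y}$, we get
\[
\log S\le\beta(\ell-1)m+CM^{-\beta/3}\log n .
\]
The first term vanishes if $\ell=1$. If $\ell>1$, then $\gamma<\gamma_*$ and $m\le C\sqrt{\gamma/\eps}\le CM^{-1/2}(\log n)/\ell$. This proves \eqref{eq:S}. Lemma~\ref{lem:ustat} and \eqref{eq:cheb} now give
\begin{equation}\label{eq:varF}
\Var\av{U_F}\le D^{-3/4}\av{\max\{1,F(\mu)^2\}} .
\end{equation}

\emph{Level.} By \eqref{eq:nullrange}, $\mu$ takes values in $I:=[b-2R,b]$, where $|F|\le1$. So $\av{U_F}$ has mean at most $1$ and variance $o(1)$. The scan does not fire on $\mathcal E_h$. The size of the test is therefore $o(1)$.

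\emph{Power.} If $\max\mu>2\omega+b$, the scan fires on $\mathcal E_h$. Otherwise Proposition~\ref{prop:scores}(a,c) gives $\min\mu\ge-2\omega-3b-C_0\gamma$, so every $\mu(u)$ is within $2\omega$ of $I$. Expand $F$ at the nearest point of $I$ and apply Cauchy--Schwarz:
\[
|F(\mu)|\le\sum_{j=0}^m\frac{(9/\eps)^j(2\omega)^j}{(j!)^2}\le S^{1/2}e^{2\omega^2/V}\le D^{1/4}.
\]
Since $F\ge-1$, we have $\max(1,|F|)\le2+F$. Thus \eqref{eq:varF} gives $\Var\av{U_F}\le D^{-1/2}\{2+\av{F(\mu)}\}$. By \eqref{eq:cheb} and Proposition~\ref{prop:scores}(a,d),
\[
\av{F(\mu)}\ge-1+\frac{\|(\mu-b)_+\|^2}{8\eps^2}\ge3
\]
on $\Pcal(C\eps)$, for a large enough $C$. By Chebyshev's inequality the power is $1-o(1)$.
\end{proof}

\end{document}
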